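# Averaging Value Functions Can Diverge: The Critical Discount Factor of Function-Space Federated TD Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedQHD federates agents with different linear encoders. The server averages their predictions on shared anchor states, and each client refits its model to the average. We ask whether repeating this step preserves the convergence of on-policy temporal-difference (TD) learning. It need not, even when all clients share one environment, represent the same functions, and refit without error. In this setting, one target-network refresh per round is stable at every discount $\gamma<1$. With two refreshes, or with a closed-form local solver, every federation is stable **if and only if $\gamma\le1/\sqrt2$**. With more refreshes the threshold lies strictly between $1/6$ and $1/\sqrt2$, and with inexact refitting it is zero. Weighting predictions by inverse Gram matrices makes federated TD(0) stable for all encoders, environments and discounts. Up to scalar client weights, no other linear aggregation rule does so.

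## 1 Introduction

Agents with different feature maps have no common parameters to average. FedQHD, due to Hou et al. [1], averages their predictions on a set of anchor states. Each client then *compiles* this average, called the *teacher*, into its own features by ridge regression. Hou et al. bound the error of one compilation, the *federation gap*, and point out that their analysis does not cover the training loop.

Consider the most favorable case for that loop. All clients evaluate one policy in one environment from on-policy data, their features span the same space, and compilation is exact. Each client would converge alone, and all would reach the same limit [2]. They differ only in their choice of basis.

We show that this difference can make the federation diverge. Each TD learner contracts in a norm determined by its own encoder, and an average of such maps need not contract in any norm. Nevertheless, below a universal discount factor no choice of encoders can cause divergence.

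Our contributions are:

- **A sharp critical discount.** The threshold is $1$ with one target refresh per round. It is exactly $1/\sqrt2$ with two refreshes or a closed-form solver, and two clients suffice for divergence above it (Theorem 1).
- **An exact criterion for each environment.** For the closed-form solver, server damping can stabilize every federation exactly when the two largest phases of the TD operator sum to at most $\pi/2$ (Theorem 2).
- **The unique stable teacher.** A closed-form reweighting gives a finite-time bound for sampled TD(0) with arbitrary encoders (Theorem 3). It is the only linear rule that is always stable (Theorem 4).

The positive results concern policy evaluation with independent on-policy samples. The counterexamples have a single action, so they also apply to Q-learning.

## 2 Related Work

**Federated TD learning.** Finite-time guarantees are known under Markovian sampling [4], heterogeneous environments [5, 6], and personalization [7, 8]. These methods combine updates in a common parameter space or learn a shared representation. Here the encoders differ, and instability occurs even with identical data distributions.

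**Distillation between kernel models.** Afonin and Karimireddy [9] show that alternating distillation in regression loses information and decays to zero. Park et al. [10] prove nearly minimax rates for prediction averaging with a common kernel. For heterogeneous models, they first train the kernels to match. The failure in Theorem 1 involves no information loss and disappears for regression, where $\gamma=0$.

**Nonreversibility and matrix phases.** Nonreversible chains can make nonlinear TD diverge [2, 11]. Our learners are linear and individually stable. We use matrix phases and the principle that they add under products and compounds; see Wang et al. [12]. With closed-form local solves, a round resembles an additive Schwarz iteration for a nonsymmetric system [13].

**Precision weighting.** Our teacher has the form of covariance intersection [14]. Enforcing agreement by orthogonal projection in a product of function spaces is the idea behind the collaborative regression method of Predd et al. [15]. What we add is the TD guarantee and the proof that this weighting is necessary.

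**Positioning.** To our knowledge, these are the first convergence and divergence results for the FedQHD loop with different encoders.

## 3 Preliminaries

### 3.1 On-policy linear TD

Fix a policy, and let $s$ denote a state–action pair. The resulting chain has stationary distribution $\nu$, bounded reward $R$, and discount $\gamma\in[0,1)$.

Client $i$ uses $Q_i(s)=\Phi_i(s)^\top W_i$. We assume $\Phi_i(s)\in\mathbb R^{D_i}$, $\|\Phi_i(s)\|\le1$, and $\Sigma_i=\mathbb E_\nu[\Phi_i\Phi_i^\top]\succ0$. Let $\mathcal F_i\subset L^2(\nu)$ be the span of its features. Its kernel operator
$$K_if=\Phi_i(\cdot)^\top\mathbb E_\nu[\Phi_if]$$
is self-adjoint on $\mathcal F_i$, with $0\prec K_i\preceq I$.

On a feature space $\mathcal F$, let $P$ be the transition operator followed by orthogonal projection onto $\mathcal F$. Stationarity gives $\|P\|\le1$. The *TD operator* is $A=I-\gamma P$, and the TD fixed point $Q^\star$ is $A^{-1}$ applied to the projected reward. We complexify $\mathcal F$ when needed and write $x^*y$ for its inner product.

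### 3.2 Phases

The symmetric part of $A$ is positive definite. Normalize it to the identity, put the skew part in real canonical form, and rescale each block. This gives $A=T^\top A_0T$, where $T$ is real and invertible and $A_0$ is a direct sum of plane rotations and an identity block.

The rotation angles $\pi/2>\theta_1\ge\theta_2\ge\dots\ge0$, one per plane and padded with zeros, are the *phases* of $A$. They all vanish for a reversible chain.

## 4 Problem Formulation

**The FedQHD round.** Let the rows of $X_i\in\mathbb R^{m\times D_i}$ be the features of the $m$ anchors, and let $G_i=X_iX_i^\top$. The $N$ clients have weights $\pi_i>0$ summing to one. After local training, FedQHD sets
$$u=\sum_j\pi_jX_jW_j,\qquad W_i\leftarrow X_i^\top(G_i+\lambda I)^{-1}u. \tag{1}$$
The case $\lambda=0$ means the limit $\lambda\downarrow0$.

**Assumption 1 (lossless federation).** All clients share one environment and one span $\mathcal F_i=\mathcal F$. Every $X_i$ has full column rank, and $\lambda=0$.

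Together with zero representation error, this gives the zero-gap conditions of [1, Corollary 1].

**Local solvers.** We study two.

1. *The $L$-refresh solver* is the update of [1]. It takes semi-gradient steps of size $\eta\le1$ against a frozen target, refreshes the target every $\tau$ steps, and runs $L$ such periods per round. It multiplies the mean error $Q-Q^\star$ by
$$M_i=(I-S_iA)^L,\qquad S_i=I-(I-\eta K_i)^\tau,\qquad 0\prec S_i\preceq I.$$
Plain TD(0) with $L$ local steps is the case $\tau=1$.

2. *The closed-form solver* is least-squares TD regularized toward the current weights. It solves $W^+=W+\eta\,\mathbb E[\Phi_i(s)\delta(W^+)]$, where $\delta$ is the TD error and $\eta>0$ is arbitrary. It multiplies the error by
$$M_i=(I+S_iA)^{-1},\qquad S_i=\eta K_i.$$

The second form also describes the mean of plain TD(0) with geometric round lengths, because
$$\sum_{k\ge0}p(1-p)^k(I-\eta KA)^k=\big(I+\tfrac{1-p}{p}\eta KA\big)^{-1}.$$

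**Stability.** Under Assumption 1, a round multiplies the mean error by $M=\sum_i\pi_iM_i$. In general, we call a federation *stable* if the linear part of its mean round map has spectral radius below one.

The *critical discount* of a solver is the supremum of those $\gamma_0$ for which every federation satisfying Assumption 1 with $\gamma<\gamma_0$ is stable. The environment, encoders, weights, $N$, $\eta$ and $\tau$ are all arbitrary. We write $\gamma^\star_L$ and $\gamma^\star_{\rm cf}$ for the two solvers.

## 5 The Harmonic Teacher

Let $\Lambda_i=(G_i+\lambda I)^{-1}$ and $\bar\Lambda=\sum_i\pi_i\Lambda_i$. We replace (1) by
$$u=\bar\Lambda^{-1}\sum_j\pi_j\Lambda_jX_jW_j,\qquad W_i\leftarrow X_i^\top\Lambda_iu. \tag{2}$$
We call this the *harmonic teacher*, since $\bar\Lambda^{-1}$ is the harmonic mean of the regularized Gram matrices.

Each client sends $\Lambda_i$ once; this matrix depends only on its encoder and the anchors. Communication per round is unchanged. For a shared encoder, (2) equals (1).

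Write $W=(W_1,\dots,W_N)$ and $\|W\|_\pi^2=\sum_i\pi_i\|W_i\|^2$, and denote the map (2) by $W\mapsto\mathcal CW$.

**Lemma 1.** *The map $\mathcal C$ is self-adjoint for $\langle\cdot,\cdot\rangle_\pi$, and $0\preceq\mathcal C\preceq I$.*

*Proof.* Define $(\mathcal Vv)_i=X_i^\top\Lambda_i\bar\Lambda^{-1/2}v$. Then $\mathcal C=\mathcal V\mathcal V^*$. Also $\mathcal V^*\mathcal V\preceq I$, because $\Lambda_iG_i\Lambda_i\preceq\Lambda_i$. As $\mathcal C$ is bounded and rational in $\lambda$, its limit at $\lambda=0$ exists and has the same properties. ∎

## 6 Theoretical Analysis

### 6.1 The Critical Discount Factor

**Theorem 1 (critical discount).** *Under Assumption 1:*

- *(a) $\gamma_1^\star=1$.*
- *(b) $\gamma_2^\star=\gamma^\star_{\rm cf}=1/\sqrt2$, and stability holds at the endpoint.*
- *(c) $1/6<\gamma_L^\star<1/\sqrt2$ for every $L\ge3$.*
- *(d) Fix $\gamma>1/\sqrt2$, and either the closed-form solver or any $L\ge2$. There is a federation of two equally weighted clients, with zero representation error, for which $M$ has an eigenvalue with real part greater than $1$. For plain TD(0) with any prescribed step size, such a federation exists for all sufficiently large $L$.*

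*Proof.* See Appendix A for stability and Appendix B for divergence.

In (d), the mean iterate diverges exponentially from zero initialization for almost every reward vector. A zero federation gap therefore does not imply convergence.

The stability proofs rest on a scalar test that each client must pass separately. Write $M_i=I-\Psi_iA$.

**Lemma 2 (one-client test).** *For complex $x\ne0$, put $y=Ax$, $r=y^*x$ and $\sigma_i=y^*\Psi_iy$. If*
$$|\sigma_i|^2<2\operatorname{Re}(\bar r\sigma_i) \tag{3}$$
*for every $x$ and $i$, then the federation is stable.*

*Proof.* Inequality (3) says that $|1-\sigma_i/r|<1$. If $Mx=\zeta x$, applying $y^*$ gives $\zeta=\sum_i\pi_i(1-\sigma_i/r)$. ∎

Exact compilation is essential for these thresholds.

**Proposition 1 (lossy compilation).** *Drop from Assumption 1 either the common span or the condition $\lambda=0$. Then for every $\gamma>0$ and each solver, including $L=1$, some two-client federation on a reversible two-state chain is unstable.*

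*Proof.* See Appendix B.

### 6.2 An Exact Criterion for a Fixed Environment

A server might respond to instability by moving only part of the way to the new teacher. This *damping* replaces $M$ by $(1-\alpha)I+\alpha M$ with $\alpha\in(0,1]$.

**Theorem 2 (two-phase criterion).** *Fix an environment and a span $\mathcal F$, and use the closed-form solver under Assumption 1. Every federation can be stabilized by some damping, which may depend on the federation, if and only if*
$$\theta_1+\theta_2\le\pi/2.$$
*If $\theta_1\le\pi/4$, no damping is needed.*

*Proof.* See Appendix C.

In particular, reversible environments are stable for this solver at every discount. An instability that survives damping requires two planes of rotation, so $\dim\mathcal F\ge4$.

### 6.3 Convergence and Uniqueness of the Harmonic Teacher

We now drop Assumption 1. Encoders, dimensions, anchors and $\lambda\ge0$ are arbitrary, and each client may have its own environment. Let $W_i^\star$ be client $i$'s own TD fixed point.

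**Theorem 3 (finite-time bound).** *Suppose each client runs $L$ steps of sampled TD(0) per round with $\eta\le1/2$, followed by (2). Suppose $\Sigma_i\succeq\omega I$ with $\omega>0$, and that the TD error at $W_i^\star$ has second moment at most $\varsigma^2$. Set*
$$\rho=\big(1-\eta(1-\gamma^2)\omega\big)^L,\qquad \Delta^2=\langle W^\star,(I-\mathcal C)W^\star\rangle_\pi.$$
*Then after $k$ rounds,*
$$\mathbb E\|W^{(k)}-W^\star\|_\pi^2\le\rho^k\|W^{(0)}-W^\star\|_\pi^2+\frac{2\eta\varsigma^2}{(1-\gamma^2)\omega}+\frac{\Delta^2}{1-\rho}.$$
*The federation is always stable. Under Assumption 1, $\Delta=0$.*

*Proof.* See Appendix D.

For the converse, call $u=\sum_iB_iX_iW_i$ a *linear teacher* if the matrices $B_i$ sum to $I$, so that unanimous predictions are preserved. The $B_i$ may depend arbitrarily on all anchor features.

**Theorem 4 (uniqueness).** *Fix $\gamma\in[0,1)$, $\eta\le1/2$, $L\ge1$ and $\lambda=0$, and use plain TD(0). Fix invertible anchor matrices $X_i\in\mathbb R^{m\times m}$ with $m\ge2$. A linear teacher is stable for every common environment and all encoders with these anchor matrices if and only if*
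$$B_i=c_i\Big(\sum_jc_jG_j^{-1}\Big)^{-1}G_i^{-1}$$
*for scalars $c_i\ge0$, not all zero. In particular, the average (1) has this property exactly when all $G_i$ are proportional.*

*Proof.* See Appendix E.

## 7 Worked Example

Take the deterministic cycle on eight states, with every state an anchor and $L=2$. Put $w=\gamma e^{-\mathrm i\pi/4}$. On two orthogonal Fourier planes, each identified with $\mathbb C$, the operator $A$ acts as $\operatorname{diag}(1-w,1+w)$.

Let $S_\pm$ project onto the complex lines spanned by $(\pm\epsilon,\sqrt{1-\epsilon^2})$. These are limits of admissible clients. Formula (7) below gives the eigenvalue
$$\zeta=1-\epsilon^2(1-w)\big(1-(1-2\epsilon^2)w\big),\qquad \operatorname{Re}\zeta=1+\epsilon^2\big(\sqrt2\,\gamma(1-\epsilon^2)-1\big).$$
For small $\epsilon$, the real part exceeds $1$ exactly when $\gamma>1/\sqrt2$. At the discount $\gamma=0.99$ used in [1], taking $\epsilon=1/2$ gives $|\zeta|\approx1.022$.

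These encoders are adversarial. We ran no experiments and make no claim about how often random features are unstable.

## 8 Conclusion

Averaging value functions can destroy the convergence of on-policy TD even when compilation is exact. The critical discount falls from $1$ to $1/\sqrt2$ when clients refresh their targets twice per round instead of once. For TD(0), inverse-Gram weighting is the only linear rule that is stable in general.

We have not determined $\gamma_L^\star$ for $L\ge3$, and do not expect the lower bound to be tight. Convergence under greedy control, and the harmonic teacher with delayed targets, also remain open.

## Appendix A: Proof of Theorem 1, Stability

We verify (3) for each solver, dropping the client index.

### A.1 One refresh

Here $\Psi=S$, so $0<\sigma\le\|y\|^2$. Inequality (3) follows from
$$2\operatorname{Re}r=\|y\|^2+\|x\|^2-\gamma^2\|Px\|^2>\|y\|^2.$$

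### A.2 The closed-form solver

For $\gamma\le1/\sqrt2$, the numerical range of $A$ lies in the disc $|a-1|\le1/\sqrt2$, hence in the sector $|\arg a|\le\pi/4$. We use only the sector condition. It gives
$$A=e^{\mathrm i\pi/4}H_++e^{-\mathrm i\pi/4}H_-\quad\text{with Hermitian }H_\pm\succeq0.$$

Here $\Psi=(S^{-1}+A)^{-1}$. Put $z=\Psi y$ and $\kappa=z^*S^{-1}z>0$. Then $\bar\sigma=z^*Ax=\kappa+z^*Az$.

The numbers $e^{\pm\mathrm i\pi/4}$ form a real orthonormal basis of $\mathbb C$. In this basis, $\bar\sigma$ has coordinates $\sigma_\pm=z^*H_\pm z+\kappa/\sqrt2$, and $\bar r=x^*Ax$ has coordinates $r_\pm=x^*H_\pm x$, not both zero. By Cauchy–Schwarz,
$$|\sigma|\le\sum_\pm|z^*H_\pm x|<\sum_\pm\sqrt{\sigma_\pm r_\pm}\le\sqrt{2(\sigma_+r_++\sigma_-r_-)}=\sqrt{2\operatorname{Re}(\bar r\sigma)}.$$

### A.3 Two refreshes

Here $\Psi=2S-SAS$. Put $v=Sy$, and scale $x$ so that $v^*Ax=y^*Sy=1$. Then $\|v\|\le1$ and $\sigma=2-v^*Av$.

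**Step 1: reduction to scalars.** Every finite-dimensional contraction is the compression of a unitary on a space of twice the dimension [16]. Apply this to $\sqrt2\gamma P$ and diagonalize the unitary. In the resulting orthonormal coordinates,
$$f^*Ag=\sum_ja_j\bar f_jg_j\quad(f,g\in\mathcal F),\qquad |a_j-1|=1/\sqrt2.$$
Write $a_j=\frac12[(1+\mathrm i)p_j+(1-\mathrm i)q_j]$ with $p_j,q_j$ real. Then $(p_j-1)^2+(q_j-1)^2=1$, or equivalently $(p_j+q_j-1)^2=2p_jq_j$.

Let $\langle g\rangle=\sum_jg_j|v_j|^2$, and define
$$\beta_1=2-\langle q\rangle,\qquad \beta_2=2-\langle p\rangle,\qquad t=\beta_1+\beta_2,\qquad b=\beta_1^2+\beta_2^2.$$
Both $\beta_1$ and $\beta_2$ lie in $[0,2]$. Since $\sigma=\frac12[(1+\mathrm i)\beta_2+(1-\mathrm i)\beta_1]$,
$$|\sigma|^2=b/2,\qquad 2\operatorname{Re}(\bar r\sigma)=\sum_j(p_j\beta_1+q_j\beta_2)|x_j|^2.$$
Cauchy–Schwarz applied to $1=\sum_ja_j\bar v_jx_j$ gives
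$$2\le 2\operatorname{Re}(\bar r\sigma)\,\mathcal E,\qquad \mathcal E=\Big\langle\frac{p^2+q^2}{p\beta_1+q\beta_2}\Big\rangle.$$
It therefore suffices to prove $\mathcal E<4/b$.

If $\beta_2=0$, then $\|v\|=1$ and $(p,q)=(2,1)$ on the support of $v$. Hence $b=1$ and $\mathcal E=5/2$, as required. The case $\beta_1=0$ is symmetric. From now on, $\beta_1\beta_2>0$.

**Step 2: a bound on $\mathcal E$.** Choose real square roots $\hat p,\hat q$ of $p,q$ with $\sqrt2\,\hat p\hat q=p+q-1$. For every $\xi\in\mathbb C$,
$$p+\mathrm iq=\hat p(\hat p-\xi\hat q)+\hat q(\mathrm i\hat q+\xi\hat p).$$
Put $k=\langle p+q-1\rangle$. By Cauchy–Schwarz,
$$\mathcal E\le\Big\langle\frac{|\hat p-\xi\hat q|^2}{\beta_1}+\frac{|\mathrm i\hat q+\xi\hat p|^2}{\beta_2}\Big\rangle
=\frac{2t-b+2(t-\beta_1\beta_2)|\xi|^2}{\beta_1\beta_2}-\sqrt2\,k\Big(\frac{\operatorname{Re}\xi}{\beta_1}-\frac{\operatorname{Im}\xi}{\beta_2}\Big).$$
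The coefficient of $|\xi|^2$ equals $\langle q\rangle/\beta_1+\langle p\rangle/\beta_2>0$. Minimizing over $\xi$ gives
$$\beta_1\beta_2\,\mathcal E\le2t-b-\frac{k^2b}{4(t-\beta_1\beta_2)}.$$
So $\mathcal E<4/b$ follows from
$$k^2b^2+4(t-\beta_1\beta_2)(b-2\beta_1)(b-2\beta_2)>0. \tag{4}$$

**Step 3: proof of (4).** If $t>3$, then $\beta_1,\beta_2>1$. Thus $b>2\beta_1$ and $b>2\beta_2$, and (4) holds.

Suppose $t\le3$. Since $\|v\|\le1$,
$$0\le3-t=\langle p\rangle+\langle q\rangle-1\le k=\sqrt2\langle\hat p\hat q\rangle\le\sqrt{2\langle p\rangle\langle q\rangle}.$$
Squaring shows that $d:=1-(\beta_1-1)^2-(\beta_2-1)^2$ lies in $[0,1]$. Put $e=t-1$, so that $b=1+2e-d$ and $2\beta_1\beta_2=e^2+d$. Using $k\ge2-e\ge0$, the left side of (4) is at least
$$(2-e)^2(1+2e-d)^2-(4+4e-2e^2-2d)(1+2e-2e^2+2ed-2d-d^2).$$
This polynomial equals
$$(1-d)\big[2(e-d)^2+(1+d)e^2\big]+2d(1+d).$$
It is positive unless $d=e=0$, which $\beta_1\beta_2>0$ excludes.

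### A.4 Any number of refreshes

We prove (3) for $L\ge2$ and $\gamma<3-2\sqrt2$, a number greater than $1/6$.

For $a\ge1$, let $\Psi^{(a)}=\sum_{j<a}(I-SA)^jS$, so that $(I-SA)^a=I-\Psi^{(a)}A$. Multiplying two such powers gives
$$\Psi^{(L)}=\Psi^{(a)}+\Psi^{(L-a)}-\Psi^{(L-a)}A\Psi^{(a)}. \tag{5}$$

Work on $\mathcal F^{L-1}$, with the inner product averaged over blocks and with $S,A,P$ acting blockwise. Let $J$ be the downward block shift, $\mathbf y=(y,\dots,y)$, and $\mathcal T=(I-J(I-SA))^{-1}S$. Then $(\mathcal T\mathbf y)_a=\Psi^{(a)}y$ and $(\mathcal T^*\mathbf y)_a=(\Psi^{(L-a)})^*y$. Averaging (5) over $a=1,\dots,L-1$ gives
$$\sigma=\mathbf y^*(2\mathcal T-\mathcal TA\mathcal T)\mathbf y. \tag{6}$$

Let $\mathcal T_0$ and $\sigma_0$ be the same objects with $A$ replaced by $I$ and $y$ unchanged. Then $\mathcal T_0^{-1}=I+(I-J)(S^{-1}-I)$. The second term has positive semidefinite Hermitian part, so $\|\mathcal T_0\|\le1$ and $\|I-\mathcal T_0\|\le1$.

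Since $\mathcal T^{-1}=\mathcal T_0^{-1}-\gamma JP$,
$$\mathcal T=\mathcal T_0+\mathcal T_0E\mathcal T_0,\qquad E=\gamma JP(I-\gamma\mathcal T_0JP)^{-1},\qquad\|E\|\le\frac{\gamma}{1-\gamma}.$$
Substituting in (6) gives $\sigma-\sigma_0=\mathbf y^*\mathcal T_0Z\mathcal T_0\mathbf y$, where
$$Z=(I-\mathcal T_0)E+E(I-\mathcal T_0)-E\mathcal T_0^2E+\gamma(I+E\mathcal T_0)P(I+\mathcal T_0E).$$
The triangle inequality gives $\|Z\|\le(1+\gamma)/(1-\gamma)^2-1$.

Each block of $\mathcal T_0\mathbf y$ or $\mathcal T_0^*\mathbf y$ has the form $(I-(I-S)^a)y$ with $a<L$. Its squared norm is at most $\sigma_0=y^*(I-(I-S)^L)y$. Hence $|\sigma/\sigma_0-1|\le\|Z\|$.

Next write $x=(r/\|y\|^2)y+x_\perp$ with $x_\perp\perp y$. Substituting in $\|y-x\|^2\le\gamma^2\|x\|^2$ gives $\big|\|y\|^2/r-1\big|\le\gamma$. Therefore
$$\Big|\frac{\sigma}{\sigma_0}\cdot\frac{\|y\|^2}{r}-1\Big|\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^2-1<1.$$
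The disc $|1-\mu|<1$ is preserved under multiplication by $\sigma_0/\|y\|^2\in(0,1]$. Thus $|1-\sigma/r|<1$. ∎

## Appendix B: Proof of Theorem 1, Divergence, and of Proposition 1

**Step 1: two clients on two planes.** Suppose $A$ acts as $\operatorname{diag}(a_1,a_2)$ on two orthogonal real planes, each identified with $\mathbb C$, and preserves their orthogonal complement. For $h>0$ and $0<\epsilon<1$, put
$$v_\pm=(\pm\epsilon,\sqrt{1-\epsilon^2}),\qquad S_\pm=h\,v_\pm v_\pm^*,\qquad a=\epsilon^2a_1+(1-\epsilon^2)a_2.$$
As real operators, extended by zero, the $S_\pm$ are symmetric and positive semidefinite.

Since $S_\pm AS_\pm=haS_\pm$, we have $\Psi_\pm=\psi(a)v_\pm v_\pm^*$. For the two solvers, respectively,
$$\psi(a)=h\sum_{j<L}(1-ha)^j\qquad\text{and}\qquad\psi(a)=\frac h{1+ha}.$$
The off-diagonal entries cancel in the average, so $M$ has the eigenvalue
$$\zeta=1-\epsilon^2\psi(a)a_1. \tag{7}$$
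Consequently, $\operatorname{Re}\zeta>1$ for small $\epsilon$ whenever
$$\operatorname{Re}\big(\psi(a_2)a_1\big)<0. \tag{8}$$
This conclusion survives small perturbations. We may therefore make $S_\pm\succ0$ and, if $h\le1$, also $S_\pm\prec I$.

**Step 2: realization.** Take the deterministic $n$-cycle, with every state an anchor and $\mathcal F=\mathbb R^n$. On the plane of functions $s\mapsto\operatorname{Re}(ce^{2\pi\mathrm iks/n})$, where $k\not\equiv0,n/2$, the operator $A$ multiplies $c$ by $1-\gamma e^{2\pi\mathrm ik/n}$. Planes with $k\not\equiv\pm k'$ are orthogonal. So for large $n$, any pair $a_1,a_2$ on the circle $|a-1|=\gamma$ can be approximated.

Given $S$, choose $K=S/\eta$ for the closed-form solver and $K=(I-(I-S)^{1/\tau})/\eta$ for the refresh solver. The encoder $\Phi(s)=\sqrt n\,K^{1/2}e_s$ spans $\mathcal F$ and has kernel operator $K$. It satisfies $\|\Phi(s)\|\le1$ once $\eta$, respectively $\tau$, is large.

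**Step 3: choice of angles.** Choose $a_1$ on the circle with $\arg a_1=\arcsin\gamma$. For the closed-form solver, take $a_2=\bar a_1$ and $h$ large. Then $\arg(\psi(a_2)a_1)$ approaches $2\arcsin\gamma$, so (8) holds for $\gamma>1/\sqrt2$.

For the refresh solver, let $h$ range over $(0,1]$ and $a_2$ over the circle. Then $w=1-ha_2$ takes every value other than $1$ in the convex hull of $1$ and the disc $|w|\le\gamma$. At $\gamma=1/\sqrt2$, this hull contains the following points.

| $L$ | $w$ | $\sum_{j<L}w^j$ |
|---|---|---|
| $2$ | $(-1+\mathrm i)/2$ | $(1+\mathrm i)/2$ |
| $3$ | $0.7\mathrm i$ | $0.51+0.7\mathrm i$ |
| $4$ | $0.3+0.6\mathrm i$ | $0.733+0.906\mathrm i$ |
| $\ge5$ | the point of the segment $[1,(1+\mathrm i)/2]$ with argument $5\pi/(4L)$ | $(1-w^L)/(1-w)$ |

In the last row, $\arg(1-w)=-\pi/4$ and $\arg(1-w^L)\in(0,\pi/4)$. Thus $\arg\psi(a_2)$ equals $\pi/4$ for $L=2$ and lies in $(\pi/4,\pi/2)$ for $L\ge3$.

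The hull grows with $\gamma$, so (8) holds for every $\gamma>1/\sqrt2$. For $L\ge3$ it also holds at $\gamma=1/\sqrt2$, and hence slightly below.

**Step 4: plain TD(0).** Fix $\eta$ and $\gamma>1/\sqrt2$. Taking $a_2$ near $\bar a_1$, fix $n$ and $\epsilon$ so that $\operatorname{Re}(a_1/a)<0$ and $\operatorname{Im}a<0$. For large $L$, there is $h=O(1/L)$ with $\arg(1-ha)=\pi/L$. Then $\psi(a)=(1+|1-ha|^L)/a$, and (7) gives $\operatorname{Re}\zeta>1$. The kernels $K_\pm=S_\pm/\eta$ satisfy the feature bound for large $L$. This completes the proof of Theorem 1. ∎

**Proof of Proposition 1.** Take two states, both anchors, and resample the state uniformly at each step. Let $f$ be the normalized indicator of the first state. Since $\gamma>0$, the vectors $f$ and $Af$ are linearly independent. Choose a real $v$ with $(v^*f)(v^*Af)<0$. Then $K=vv^*+\delta I$ satisfies $f^*KAf<0$ for small $\delta>0$.

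Give client 1 the single feature $\delta_1f$, and give client 2 the kernel $\epsilon K$. Use equal weights and $\lambda=0$. As $\delta_1\to0$, the round map on teachers tends to
$$\tfrac12(ff^*+I)-\tfrac12c\,\epsilon KA+O(\epsilon^2),$$
where $c=\eta\tau L$ for the refresh solver and $c=\eta$ for the closed-form solver. The simple eigenvalue $1$ of the first term moves to $1-\frac12c\epsilon f^*KAf+O(\epsilon^2)>1$. This gives instability with unequal spans.

Now fix these parameters and take $\lambda>0$ small enough to preserve instability. At fixed $\lambda>0$, the round map is continuous in the features. Adding a sufficiently small independent second feature to client 1 therefore restores the common span and keeps the instability. ∎

## Appendix C: Proof of Theorem 2

Some damping is stable exactly when every eigenvalue of $M$ has real part below $1$.

**Sufficiency.** By the identity in Lemma 2, it suffices to show $\operatorname{Re}(\bar\sigma r)>0$ for $\Psi=(S^{-1}+A)^{-1}$. Use real orthonormal coordinates. If $y$ is a complex multiple of a real vector, then $\sigma$ and $r$ are positive.

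Otherwise write $y=Yc$, where $Y=[\operatorname{Re}y,\operatorname{Im}y]$ and $c=(1,\mathrm i)^\top$. The real $2\times2$ matrix $\Gamma=Y^\top\Psi Y$ has positive definite symmetric part, so $\det\Gamma>0$.

Put $p=\Psi Y\Gamma^{-1}c$. Then $Y^\top p=c$, so $p\ne0$ and $y^\top p=c^\top c=0$. The formula for a $2\times2$ inverse gives
$$p^*S^{-1}p+p^*Ap=c^*\Gamma^{-1}c=\frac{\overline{c^*\Gamma c}}{\det\Gamma}=\frac{\bar\sigma}{\det\Gamma}. \tag{9}$$
We have $p^*A\bar x=\overline{p^\top y}=0$ and $\bar x^*A\bar x=r$. So $[p,\bar x]^*A[p,\bar x]$ is triangular, with determinant $(p^*Ap)r$.

Over $\mathbb C$, the matrix $A$ is congruent to $\operatorname{diag}(e^{\mathrm i\phi_j})$, where the $\phi_j$ are $\pm\theta_1,\pm\theta_2,\dots$ and possibly zeros. By Cauchy–Binet, the determinant above is a nonnegative combination of the numbers $e^{\mathrm i(\phi_j+\phi_k)}$ with $j<k$. Since $|\phi_j+\phi_k|\le\theta_1+\theta_2\le\pi/2$, its real part is nonnegative. Multiplying (9) by $r$ and using $\operatorname{Re}r>0$ gives $\operatorname{Re}(\bar\sigma r)>0$.

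**Necessity.** Replacing $(A,S_i)$ by $(A_0,TS_iT^\top)$ changes $M$ by a similarity. Every $S_i\succ0$ is admissible: apply $(S_i/\eta)^{1/2}$ to an orthonormal basis of $\mathcal F$ and take $\eta$ large.

Orient the first two planes of $A_0$ so that $a_1=e^{\mathrm i\theta_1}$ and $a_2=e^{-\mathrm i\theta_2}$. If $\theta_1+\theta_2>\pi/2$, then (8) holds for large $h$.

Finally, $\theta_1\le\pi/4$ is the sector condition of Appendix A.2, which proves the last assertion. ∎

## Appendix D: Proof of Theorem 3

The local estimate is standard; compare [3]. Let $e=W_i-W_i^\star$, $f=\Phi_i^\top e$ and $g=f(s)-\gamma f(s')$. One step gives
$$e^+=e-\eta\Phi_i(s)g+\eta\xi,\qquad\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le\varsigma^2.$$
Stationarity implies $2\mathbb E[f(s)g]=\mathbb Eg^2+(1-\gamma^2)\|f\|^2$. Conditionally on $e$, and using $\eta\le1/2$,
$$\begin{aligned}\mathbb E\|e^+\|^2&\le\|e\|^2-2\eta\,\mathbb E[f(s)g]+2\eta^2\mathbb Eg^2+2\eta^2\varsigma^2\\&\le\big(1-\eta(1-\gamma^2)\omega\big)\|e\|^2+2\eta^2\varsigma^2.\end{aligned}$$

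For the server step, write $\mathcal CW-W^\star=\mathcal C(W-W^\star)-(I-\mathcal C)W^\star$. Diagonalize $\mathcal C$ by Lemma 1, and use convexity of the square in each coordinate. This gives
$$\|\mathcal CW-W^\star\|_\pi^2\le\|W-W^\star\|_\pi^2+\Delta^2.$$
The mean squared error $V_k$ after round $k$ therefore satisfies
$$V_{k+1}\le\rho V_k+(1-\rho)\frac{2\eta\varsigma^2}{(1-\gamma^2)\omega}+\Delta^2.$$
Iterating proves the bound. With zero rewards only the first term remains, which proves stability.

Under Assumption 1, all $X_iW_i^\star$ coincide, so the teacher equals their common value. Full column rank then gives $\mathcal CW^\star=W^\star$ at $\lambda=0$, and $\Delta=0$. ∎

## Appendix E: Proof of Theorem 4

**Sufficiency.** The clients with $c_i>0$ form a harmonic federation with weights proportional to $c_i$. It is stable by Theorem 3, and the other clients do not affect the teacher.

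**Necessity.** Let $F_i=B_iG_i$, so that
$$\sum_iF_iG_i^{-1}=I. \tag{10}$$
Take arbitrary matrices $H_i\succ0$. Add non-anchor states $\pm1,\dots,\pm m$, and let every transition be uniform on them. Extend the encoders by
$$\Phi_i(\pm k)=\pm\sqrt{tm}\,X_i^\top H_i^{1/2}e_k,$$
with $t>0$ small. These features have mean zero, so the bootstrap term vanishes in expectation. The mean round map on teachers is
$$\sum_iB_i(I-\eta tG_iH_i)^L=I-\eta tL\sum_iF_iH_i+O(t^2).$$
Stability forces every eigenvalue of $\sum_iF_iH_i$ to have nonnegative real part. By continuity, this holds for all $H_i\succeq0$.

Taking a single $H_i=vv^\top$ gives $v^\top F_iv\ge0$. The trace of (10) shows that some $F_i$, say $F_1$, is not skew. Hence $U=\{v:v^\top F_1v>0\}$ is open and dense.

For $j\ne1$, take $H_1=vv^\top$, $H_j=ww^\top$, and all other $H_i=0$. The nonzero eigenvalues of $\sum_iF_iH_i$ are those of the real $2\times2$ matrix $[v,w]^\top[F_1v,F_jw]$. Its determinant is therefore nonnegative:
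$$(v^\top F_1v)(w^\top F_jw)-(v^\top F_jw)(w^\top F_1v)\ge0.$$
This expression vanishes at $w=v$, so its gradient in $w$ vanishes there too. That gives
$$(v^\top F_1v)F_jv=(v^\top F_jv)F_1v.$$

Since $U$ is dense, the range of every $F_j$ lies in the range of $F_1$. By (10), $F_1$ is invertible. Every vector in $U$ is then an eigenvector of $F_1^{-1}F_j$ with nonnegative eigenvalue, so $F_j=c_jF_1$ with $c_j\ge0$. Substituting in (10), with $c_1=1$, gives $F_1=(\sum_jc_jG_j^{-1})^{-1}$, which is the claimed form.

Finally, $B_i=\pi_iI$ has this form exactly when all $G_i$ are proportional. ∎
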